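# Optimal smoothing radii for partially smoothed information measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial smoothing requires the smoothed state to respect one marginal of the original state. For finite-dimensional bipartite states, we determine how much the smoothing radius must grow for the partially smoothed max-information and conditional min-entropy to match their globally smoothed versions up to a state-independent additive term. In purified distance, a radius $\varepsilon$ must grow to $\varepsilon\sqrt{2-\varepsilon^2}$, and an additive term of $\log 5$ then suffices. For the min-entropy we also find the optimal additive term at this and every larger radius. In trace distance the threshold is $\varepsilon(5-4\varepsilon)/(4-3\varepsilon)\le5\varepsilon/4$. Exceeding it by $\delta$ allows an additive term $O(\log\frac1\delta)$, and below it no additive term suffices. The previous general comparison gave radii $2\varepsilon+\delta$ and $2\sqrt{2\varepsilon}+\delta$, respectively.

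## I. Introduction

In many one-shot tasks, a reference system or an adversary is out of reach of the protocol. Anshu, Berta, Jain and Tomamichel [1] built this restriction into the smoothing of entropies and used the resulting measures to characterize state merging and privacy amplification. Their equivalence theorem [1, Thms. 2 and 3] connects these measures to the usual ones. In purified distance $P$ it reads

$$
I_{\max}^{2\varepsilon+\delta,P}(\dot R;A)_\rho\le I_{\max}^{\varepsilon,P}(R;A)_\rho+\log\frac{8+\delta^2}{\delta^2},\tag{1}
$$

with an analogous bound for the conditional min-entropy. Converting (1) to trace distance gives the radius $2\sqrt{2\varepsilon}+\delta$.

Some loss is unavoidable. Abdelhadi and Renes [2] showed that the two smoothings agree for classical states in trace distance, but have different second-order asymptotics for pure states in purified distance. Strong converse exponents of the partially smoothed measures were later determined in [3, 4, 5], and they can also differ from the global ones. To our knowledge, the optimal form of (1) was not known in either metric.

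We prove the following for finite-dimensional states.

- In purified distance, the optimal radius is $\varepsilon\sqrt{2-\varepsilon^2}\le\sqrt2\,\varepsilon$, and no slack $\delta$ is needed. For the min-entropy we determine the entire trade-off between radius and additive term.
- In trace distance, the radius only has to grow linearly. The exact threshold is $\varepsilon(5-4\varepsilon)/(4-3\varepsilon)$. For the max-information, a linear radius forces an additive term of order $\log\frac1\varepsilon$ as $\varepsilon\to0$.
- In purified distance, we obtain bounds on state merging and privacy amplification in terms of global smoothing at the best possible radius, up to slack. We also obtain the error exponent of the partially smoothed min-entropy at every nontrivial rate.

Section II fixes the definitions. Section III proves the two equivalence theorems and their optimality, and Section IV gives the applications.

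## II. Definitions and basic properties

### A. Basic notation

All spaces are finite-dimensional and logarithms are binary. The normalized and sub-normalized states on $A$ form the sets $\mathcal S_\circ(A)$ and $\mathcal S_\bullet(A)$. We write $H_+$ for the positive part of a Hermitian operator, $\operatorname{Re}X=(X+X^\dagger)/2$, and $\|X\|$ for the operator norm. For normalized $\rho$ and sub-normalized $\tau$, the purified distance and the generalized trace distance are

$$
P(\rho,\tau)=\sqrt{1-F(\rho,\tau)^2},\qquad T(\rho,\tau)=\operatorname{tr}(\rho-\tau)_+,
$$

where $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$.

### B. Smooth entropy measures

We use the definitions of [1] and always call the protected system $R$. For $\rho_{AR}\in\mathcal S_\circ(AR)$, $\Delta\in\{P,T\}$ and $0\le\varepsilon<1$, set

$$
2^{I_{\max}^{\varepsilon,\Delta}(R;A)_\rho}=\min\{\operatorname{tr}\sigma_A:\ \sigma_A\ge0,\ \tilde\rho\le\sigma_A\otimes\rho_R,\ \tilde\rho\in\mathcal S_\circ(AR),\ \Delta(\rho,\tilde\rho)\le\varepsilon\},
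$$

$$
2^{-H_{\min}^{\varepsilon,\Delta}(A|R)_\rho}=\min\{\lambda:\ \tilde\rho\le\lambda1_A\otimes\rho_R,\ \tilde\rho\in\mathcal S_\bullet(AR),\ \Delta(\rho,\tilde\rho)\le\varepsilon\}.
$$

The partially smoothed measures $I_{\max}^{\varepsilon,\Delta}(\dot R;A)_\rho$ and $H_{\min}^{\varepsilon,\Delta}(A|\dot R)_\rho$ carry the extra constraints $\tilde\rho_R=\rho_R$ and $\tilde\rho_R\le\rho_R$, respectively. At equal radius, these constraints can only increase $I_{\max}$ and decrease $H_{\min}$.

Every feasible $\tilde\rho$ is supported on $A\otimes\operatorname{supp}\rho_R$. We therefore assume that $\rho_R$ is invertible.

### C. Basic properties

Write $\rho_R=\sum_i\pi_i|i\rangle\langle i|$ and take transposes in this basis. To an operator $X:R\to AC$ we associate

$$
|X\rangle=\sum_i\sqrt{\pi_i}\,X|i\rangle\otimes|i\rangle_R,\qquad\omega(X)=\operatorname{tr}_C|X\rangle\langle X|.
$$

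The map $X\mapsto|X\rangle$ is a linear bijection onto $ACR$.

**Lemma 1.** *We have $\langle X|Y\rangle=\operatorname{tr}[\rho_RX^\dagger Y]$ and $\omega(X)_R=\rho_R^{1/2}(X^\dagger X)^{\mathsf T}\rho_R^{1/2}$. If $\omega(X)\le\sigma_A\otimes\rho_R$, then every operator $G$ on $R$ satisfies*

$$
\omega(XG)\le\sigma_A\otimes\rho_R^{1/2}(G^\dagger G)^{\mathsf T}\rho_R^{1/2}.
$$

*Proof.* The identities follow by expanding the definition. For the inequality, note that $|XG\rangle=\rho_R^{1/2}G^{\mathsf T}\rho_R^{-1/2}|X\rangle$ and conjugate the hypothesis by this operator on $R$. ∎

The next lemma lets us treat both measures together. The completion step in its proof is taken from [1].

**Lemma 2.** *Fix $\rho_{AR}$, $\Delta$, $\varepsilon,\varepsilon'\in[0,1)$ and $K>0$. Suppose that, for all $\sigma_A\ge0$ and all sub-normalized $\tilde\rho\le\sigma_A\otimes\rho_R$ with $\Delta(\rho,\tilde\rho)\le\varepsilon$, there is $\hat\rho\ge0$ with*

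$$
\hat\rho\le K\sigma_A\otimes\rho_R,\qquad\hat\rho_R\le\rho_R,\qquad\Delta(\rho,\hat\rho)\le\varepsilon'.\tag{2}
$$

*Then*

$$
H_{\min}^{\varepsilon',\Delta}(A|\dot R)_\rho\ge H_{\min}^{\varepsilon,\Delta}(A|R)_\rho-\log K,
$$

$$
2^{I_{\max}^{\varepsilon',\Delta}(\dot R;A)_\rho}\le K\,2^{I_{\max}^{\varepsilon,\Delta}(R;A)_\rho}+1\le(K+1)\,2^{I_{\max}^{\varepsilon,\Delta}(R;A)_\rho}.
$$

*Proof.* The first claim is the case $\sigma_A=\lambda1_A$. For the second, take an optimal pair $(\tilde\rho,\sigma_A)$, which has $\operatorname{tr}\sigma_A\ge1$, and set

$$
\rho'=\hat\rho+\frac{\sigma_A}{\operatorname{tr}\sigma_A}\otimes(\rho_R-\hat\rho_R).
$$

Then $\rho'_R=\rho_R$ and $\rho'\le(K+1/\operatorname{tr}\sigma_A)\,\sigma_A\otimes\rho_R$. Since $\rho'\ge\hat\rho$, we have $\Delta(\rho,\rho')\le\Delta(\rho,\hat\rho)$ in both metrics. ∎

## III. Relation to globally smoothed measures

### A. Purified distance

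**Theorem 1.** *Let $0<\varepsilon<1$ and $\varepsilon\sqrt{2-\varepsilon^2}\le\varepsilon'<1$. Put*

$$
f=\sqrt{1-\varepsilon^2},\qquad g=\sqrt{1-\varepsilon'^2},\qquad w=\sqrt{\frac{f^2-g}{1-g}},\qquad\kappa=\frac{2g}{f+w}.
$$

*Then every $\rho_{AR}\in\mathcal S_\circ(AR)$ satisfies*

$$
H_{\min}^{\varepsilon',P}(A|\dot R)_\rho\ge H_{\min}^{\varepsilon,P}(A|R)_\rho-\log\kappa^2,\qquad
2^{I_{\max}^{\varepsilon',P}(\dot R;A)_\rho}\le\kappa^2\,2^{I_{\max}^{\varepsilon,P}(R;A)_\rho}+1.\tag{3}
$$

*Neither inequality holds for all classical states with a smaller $\kappa$. If $\varepsilon'<\varepsilon\sqrt{2-\varepsilon^2}$, neither holds for all classical states with any finite $\kappa$.*

At the threshold $\varepsilon'=\varepsilon\sqrt{2-\varepsilon^2}$ we have $g=f^2$ and $\kappa=2f$, so

$$
\begin{aligned}
H_{\min}^{\varepsilon',P}(A|\dot R)_\rho&\ge H_{\min}^{\varepsilon,P}(A|R)_\rho-\log(4-4\varepsilon^2),\\
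I_{\max}^{\varepsilon',P}(\dot R;A)_\rho&\le I_{\max}^{\varepsilon,P}(R;A)_\rho+\log(5-4\varepsilon^2).
\end{aligned}\tag{4}
$$

This improves both the radius and the additive term in (1). For the min-entropy, the necessity of this radius can also be read off from the pure-state expansion in [2, Thm. 11].

The proof multiplies a Stinespring operator on its input side so that it becomes a contraction. Berta and Cheng [6, Secs. 2.2 and 2.3] use two related operations for channel simulation: an input-side correction of an operator that is close to an isometry in operator norm, and the map $X\mapsto2X(1+X^\dagger X)^{-1}$. Here closeness holds only on average over $\rho_R$, so we need a lemma with no operator-norm assumption.

**Lemma 3.** *Let $V$ be an isometry, $U$ any operator between the same spaces, and $0<b\le1$. Put $E=(1+b)V-U$. There is an operator $G$ with*

$$
\|G\|\le1,\qquad\|UG\|\le1,\qquad1-\operatorname{Re}(V^\dagger UG)\le\frac{E^\dagger E}{4b}.
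$$

*Proof.* Define operators on the input and output spaces by

$$
M=1+b-V^\dagger E+\frac{E^\dagger E}{4b}=V^\dagger U+\frac{E^\dagger E}{4b},\qquad M'=1+b-EV^\dagger+\frac{EE^\dagger}{4b}.
$$

Then $EM=M'E$. With $W=E-2bV=(1-b)V-U$, completing squares gives

$$
\operatorname{Re}M=1+\frac{W^\dagger W}{4b},\qquad\operatorname{Re}M'=1+b(1-VV^\dagger)+\frac{WW^\dagger}{4b}.
$$

Both real parts are at least $1$, so $M$ and $M'$ have inverses of norm at most one. Set $G=M^{-1}$.

For a unit vector $y$ with $a=\|Uy\|$, the reverse triangle inequality gives

$$
\|My\|\ge\operatorname{Re}\langle y,My\rangle\ge1+\frac{(a-1+b)^2}{4b}=a+\frac{(a-1-b)^2}{4b}\ge\|Uy\|.
$$

Hence $\|UG\|\le1$. Finally,

$$
1-V^\dagger UG=(M-V^\dagger U)G=\frac{E^\dagger EM^{-1}}{4b}=\frac{E^\dagger M'^{-1}E}{4b},
$$

and $\operatorname{Re}M'^{-1}\le1$. ∎

*Proof of Theorem 1.* The assumptions mean that $0<g\le f^2$, so $0\le w<f$. Set $b=1-\kappa w$. The definitions give

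$$
g=\frac{f^2-w^2}{1-w^2},\qquad\kappa=\frac{2(f-w)}{1-w^2},\qquad b=\frac{1-2fw+w^2}{1-w^2}\in(0,1],\qquad b^2=1-2\kappa f+\kappa^2.
$$

Let $\tilde\rho\le\sigma_A\otimes\rho_R$ be sub-normalized with $F(\rho,\tilde\rho)\ge f$. By Uhlmann's theorem there are $V,\tilde V$ with $\omega(V)=\rho$, $\omega(\tilde V)=\tilde\rho$ and $\langle V|\tilde V\rangle\ge f$. By Lemma 1, $V$ is an isometry.

Apply Lemma 3 to $U=\kappa\tilde V$ and put $\hat\rho=\omega(UG)$. Lemma 1 gives $\hat\rho\le\kappa^2\sigma_A\otimes\rho_R$ and $\hat\rho_R\le\rho_R$. Moreover,

$$
\begin{aligned}
1-F(\rho,\hat\rho)\le1-\operatorname{Re}\langle V|UG\rangle\le\frac{\langle E|E\rangle}{4b}
&\le\frac{(1+b)^2-2(1+b)\kappa f+\kappa^2}{4b}\\
&=\frac{1+b-\kappa f}{2}=1-g.
\end{aligned}
$$

Lemma 2 now yields (3).

For optimality, first suppose $w>0$. Set

$$
p=\frac{(f-w)^2}{1-2fw+w^2}\in(0,1),\qquad t=\frac{1-fw}{f-w}.
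$$

Direct substitution shows

$$
pt^2+(1-p)w^2=1,\qquad pt+(1-p)w=f,\qquad p+(1-p)\kappa w=g.\tag{5}
$$

Let $R=(Y,X)$ consist of a bit with $\Pr[Y=0]=p$ and an independent uniform element of $\{1,\dots,d\}$. If $Y=0$, let $A$ be uniform on $\{1,\dots,d\}$ and independent of $X$. If $Y=1$, let $A=X$.

Multiply the probabilities in these two cases by $t^2$ and $w^2$. By (5), the result is a normalized $\tilde\rho$ with fidelity $f$. For $d\ge t^2/w^2$ it satisfies $\tilde\rho\le w^21_A\otimes\rho_R$, so

$$
2^{-H_{\min}^{\varepsilon,P}(A|R)_\rho}\le w^2,\qquad2^{I_{\max}^{\varepsilon,P}(R;A)_\rho}\le dw^2.\tag{6}
$$

Now let $0\le\hat\rho\le\sigma_A\otimes\rho_R$ with $\hat\rho_R\le\rho_R$. It gives weight at most $p$ to the event $\{Y=0\}$, and at most $(1-p)\operatorname{tr}\sigma_A/d$ to $\{Y=1,A=X\}$. These events carry all the weight of $\rho$, so data processing gives

$$
F(\rho,\hat\rho)\le p+(1-p)\sqrt{\operatorname{tr}\sigma_A/d}.\tag{7}
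$$

By (5), fidelity $g$ requires $\operatorname{tr}\sigma_A\ge\kappa^2w^2d$. Comparing with (6) and letting $d\to\infty$ shows that $\kappa$ is optimal in both inequalities.

If $w=0$, a smaller constant would remain valid at slightly larger $\varepsilon'$. Since $\kappa$ is continuous in $\varepsilon'$, this contradicts the case just treated.

Finally, suppose $g>f^2$. Use the same distributions with $w$ as a free parameter tending to zero, so that $p\to f^2$. Then (7) keeps $\operatorname{tr}\sigma_A/d$ bounded away from zero, while (6) still holds. Thus no finite $\kappa$ works. ∎

### B. Trace distance

Define

$$
\theta(\varepsilon)=\frac{\varepsilon(5-4\varepsilon)}{4-3\varepsilon}=1-\frac{4(1-\varepsilon)^2}{4-3\varepsilon}.
$$

For $0<\varepsilon<1$ we have $\varepsilon<\theta(\varepsilon)<\min\{1,5\varepsilon/4\}$.

**Theorem 2.** *Let $0<\varepsilon<1$ and $\delta>0$ with $\theta(\varepsilon)+\delta<1$. Then every $\rho_{AR}\in\mathcal S_\circ(AR)$ satisfies*

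$$
\begin{aligned}
H_{\min}^{\theta(\varepsilon)+\delta,T}(A|\dot R)_\rho&\ge H_{\min}^{\varepsilon,T}(A|R)_\rho-\log\frac{16}{\delta^3},\\
I_{\max}^{\theta(\varepsilon)+\delta,T}(\dot R;A)_\rho&\le I_{\max}^{\varepsilon,T}(R;A)_\rho+\log\frac{16}{\delta^3}.
\end{aligned}\tag{8}
$$

*If the radius on the left is replaced by any $\varepsilon'<\theta(\varepsilon)$, neither inequality holds with a state-independent additive term.*

For classical states the threshold is $\varepsilon$ itself [2], so the factor $5/4$ at small $\varepsilon$ is a quantum effect.

Passing to a single pair of purifications can turn a trace distance $\varepsilon$ into one of order $\sqrt\varepsilon$. We avoid this by cutting the states into blocks, purifying each block separately, and correcting the marginal block by block. The first lemma starts from an operator inequality $\rho\le\tilde\rho+D$, as in [7] and [6, Sec. 2.2]. It is a discretized form of the cosine–sine decomposition [8].

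**Lemma 4.** *Let $\rho\le\tilde\rho+D$ with $\tilde\rho,D\ge0$, and let $N\ge1$ be an integer. For $1\le j\le N$ put $c_j=\sqrt{j/(N+1)}$ and $s_j=\sqrt{1-c_j^2}$. There are operators $U_j,X_j:R\to AC$ such that, with $V_j=c_jU_j+s_jX_j$,*

$$
\sum_j\omega(V_j)=\rho,\qquad\sum_j\omega(U_j)\le\Big(1+\frac1N\Big)\tilde\rho,\qquad\sum_j\omega(X_j)\le\Big(1+\frac1N\Big)D.
$$

*Proof.* Let $S=\tilde\rho+D$, with inverse taken on its support. Set $Y=\tilde\rho^{1/2}S^{-1}\rho^{1/2}$ and $Z=D^{1/2}S^{-1}\rho^{1/2}$. Then

$$
\rho^{1/2}=\tilde\rho^{1/2}Y+D^{1/2}Z,\qquad Y^\dagger Y+Z^\dagger Z=\rho^{1/2}S^{-1}\rho^{1/2}\le1.
$$

Let $\Pi_j$ be the spectral projector of $Y^\dagger Y$ for the interval $(\frac{j-1}N,\frac jN]$, with zero included in the first interval. Then

$$
Y^\dagger Y\le\Big(1+\frac1N\Big)\sum_jc_j^2\Pi_j,\qquad Z^\dagger Z\le1-Y^\dagger Y\le\Big(1+\frac1N\Big)\sum_js_j^2\Pi_j.
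$$

Thus $Y\sum_jc_j^{-1}\Pi_j$ and $Z\sum_js_j^{-1}\Pi_j$ have squared norm at most $1+1/N$. Equivalently, $\sum_jc_j^{-2}Y\Pi_jY^\dagger$ and $\sum_js_j^{-2}Z\Pi_jZ^\dagger$ are at most $1+1/N$.

Take $C\cong AR$. Vectorization maps an operator $B$ on $AR$ linearly to a vector on $ACR$ whose marginal on $AR$ is $BB^\dagger$. Let $|V_j\rangle$, $|U_j\rangle$ and $|X_j\rangle$ be the vectorizations of

$$
\rho^{1/2}\Pi_j,\qquad c_j^{-1}\tilde\rho^{1/2}Y\Pi_j,\qquad s_j^{-1}D^{1/2}Z\Pi_j.
$$

These have the stated properties. ∎

In each block we apply a regularized projection onto the range of $U_j$. Projections onto such spans also appear in Li's hypothesis test [9] and its blockwise variant [6, Lem. 5].

**Lemma 5.** *Let $V=cU+sX$ with $c,s>0$ and $c^2+s^2=1$. For $\eta>0$ put $Q=UU^\dagger(UU^\dagger+\eta)^{-1}$ and*

$$
p=\langle V|V\rangle,\qquad t=\langle U|U\rangle+\eta,\qquad x=\langle X|X\rangle+\eta c^2/s^2.
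$$

*Then, for every $\beta\in[0,1]$,*

$$
\operatorname{tr}\big(\omega(V)-\omega(QV)\big)_+\le p-\beta(4-3\beta)(p-x)+\beta^2t.
$$

*Proof.* Put $u=p-x$. The left side is at most $p$, so we may assume $u>0$. Let $m=\operatorname{Re}\langle V|U\rangle$ and $k=\langle V|QV\rangle$.

Since $Q=U(U^\dagger U+\eta)^{-1}U^\dagger$, completing the square gives, for real $z$,

$$
V^\dagger QV\ge z(V^\dagger U+U^\dagger V)-z^2(U^\dagger U+\eta).
$$

Taking the expectation in $\rho_R$ with $z=m/t$ gives $k\ge m^2/t$.

From $sX=V-cU$ we get $s^2x=p-2cm+c^2t$, or equivalently $2m=c(p+t-u)+u/c$. The arithmetic–geometric mean inequality gives $m^2\ge u(p+t-u)$, and hence

$$
k\ge\frac{u(p+t-u)}t.\tag{9}
$$

By Cauchy–Schwarz, $m^2<pt$. Therefore $(p-u)(t-u)>0$, and $p-u=x>0$ implies $t>u$.

For $0<r<1$ and any vectors $\phi,\chi$,

$$
(1-r^2)(\phi\phi^\dagger-\chi\chi^\dagger)=(\phi-r\chi)(\phi-r\chi)^\dagger-(r\phi-\chi)(r\phi-\chi)^\dagger.
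$$

Apply this to $\phi=|V\rangle$ and $\chi=|QV\rangle$, drop the last term, and trace out $C$. Using $Q^2\le Q$, we obtain

$$
\operatorname{tr}\big(\omega(V)-\omega(QV)\big)_+\le\frac{p-r(2-r)k}{1-r^2}=p-\frac{r\,[(2-r)k-rp]}{1-r^2}.
$$

Choose $r=2u/(t+u)\in(0,1)$. Then $(2-r)u/t=r$, so (9) gives $(2-r)k-rp\ge r(t-u)$. The subtracted term is therefore at least

$$
\frac{r^2(t-u)}{1-r^2}=\frac{4u^2}{t+3u}\ge4\beta u-\beta^2(t+3u).
$$

This is the claim. ∎

*Proof of Theorem 2.* Let $\tilde\rho\le\sigma_A\otimes\rho_R$ be sub-normalized with $T(\rho,\tilde\rho)\le\varepsilon$. Choose

$$
D=(\rho-\tilde\rho)_+,\qquad N=\lceil3/\delta\rceil,\qquad\eta=\frac{\delta}{3N^2}.
$$

Take the operators of Lemma 4. By Lemma 1, $\sum_jV_j^\dagger V_j=1$. With $Q_j$ as in Lemma 5, define

$$
\hat\rho=\sum_j\omega(Q_jV_j).
$$

We check the three conditions in (2).

*Marginal.* We have $\sum_jV_j^\dagger Q_j^2V_j\le1$, so $\hat\rho_R\le\rho_R$.

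*Operator bound.* Write $Q_jV_j=U_jG_j$ with $G_j=U_j^\dagger(U_jU_j^\dagger+\eta)^{-1}V_j$. Since $a/(a+\eta)^2\le1/(4\eta)$ for $a\ge0$,

$$
\sum_jG_j^\dagger G_j\le\frac1{4\eta}\sum_jV_j^\dagger V_j=\frac1{4\eta}.
$$

Each $\omega(U_j)$ is at most $(1+1/N)\,\sigma_A\otimes\rho_R$. Lemma 1, with $N\le4/\delta$ and $N+1\le5/\delta$, gives

$$
\hat\rho\le\frac{1+1/N}{4\eta}\,\sigma_A\otimes\rho_R=\frac{3N(N+1)}{4\delta}\,\sigma_A\otimes\rho_R\le\frac{15}{\delta^3}\,\sigma_A\otimes\rho_R.
$$

*Distance.* Let $\zeta=1/N+\eta N^2\le2\delta/3$. Since $\operatorname{tr}D\le\varepsilon$ and $c_j^2/s_j^2\le N$, the numbers in Lemma 5 satisfy

$$
\sum_jp_j=1,\qquad\sum_jx_j\le\varepsilon+\zeta,\qquad\sum_jt_j\le1+\zeta.
$$

Take $\beta=2(1-\varepsilon)/(4-3\varepsilon)\le1/2$, for which $\beta(4-3\beta)+\beta^2\le3/2$. Summing Lemma 5 over the blocks and using subadditivity of $\operatorname{tr}(\cdot)_+$ gives

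$$
T(\rho,\hat\rho)\le1-\beta(4-3\beta)(1-\varepsilon)+\beta^2+\tfrac32\zeta\le\theta(\varepsilon)+\delta.
$$

Lemma 2 now yields (8).

For optimality, put $u=1-\varepsilon$ and

$$
k=\frac{2u(1+u)}{1+3u},\qquad l=\frac{(1-u)^2}{1+3u},\qquad q=\frac{3u(1-u)}{1+3u}.
$$

These numbers sum to one. Let $A\cong R\cong\mathbb C\oplus\mathbb C^d\oplus\mathbb C^d$. Let $e_0=|0\rangle|0\rangle$ lie in the first summands, and let $e_1,e_2$ be maximally entangled unit vectors on the second and third. Define

$$
\psi=\sqrt k\,e_0+\sqrt l\,e_1,\qquad\rho=\psi\psi^\dagger+q\,e_2e_2^\dagger.
$$

Then $\rho_R=k\oplus\frac ld1\oplus\frac qd1$.

On $\operatorname{span}\{e_0,e_1\}$, the operator $\psi\psi^\dagger-a\,e_0e_0^\dagger$ has trace $k+l-a$ and determinant $-al$. Its positive eigenvalue is therefore

$$
\frac{1-u}{1+3u}=\varepsilon-q\quad\text{for }a=1,\qquad\frac{1-u^2}{1+3u}=\theta(\varepsilon)-q\quad\text{for }a=k.
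$$

The first case gives $T(\rho,e_0e_0^\dagger)=\varepsilon$. Since $e_0e_0^\dagger\le k^{-1}|0\rangle\langle0|_A\otimes\rho_R$, both $I_{\max}^{\varepsilon,T}(R;A)_\rho$ and $-H_{\min}^{\varepsilon,T}(A|R)_\rho$ are at most $\log(1/k)$, for every $d$.

Suppose that $I_{\max}^{\varepsilon',T}(\dot R;A)_\rho$ or $-H_{\min}^{\varepsilon',T}(A|\dot R)_\rho$ equals $\log\lambda$. In either case the optimizer satisfies $\hat\rho\le\lambda1_A\otimes\rho_R$ and $\hat\rho_R\le\rho_R$. Its expectation is thus at most $k$ in $e_0$, and at most $\lambda/d$ in each of $e_1,e_2$.

Let $\phi$ be a unit eigenvector for the positive eigenvalue at $a=k$. Positivity of $\hat\rho$ gives

$$
\langle\phi|\hat\rho|\phi\rangle\le\big(\sqrt k\,|\langle\phi|e_0\rangle|+\sqrt{\lambda/d}\big)^2.
$$

Testing with the projector $\phi\phi^\dagger+e_2e_2^\dagger$ yields

$$
\varepsilon'\ge T(\rho,\hat\rho)\ge\theta(\varepsilon)-2\sqrt{\lambda/d}-2\lambda/d.
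$$

If $\varepsilon'<\theta(\varepsilon)$, then $\lambda\to\infty$ as $d\to\infty$. ∎

Unlike (4), the bound (8) has an unbounded additive term. For the max-information this cannot be avoided uniformly in $\varepsilon$.

**Theorem 3.** *For every integer $n\ge2$ there is a state $\rho_{AR}$ with*

$$
I_{\max}^{2n^{-9},T}(R;A)_\rho\le4\qquad\text{and}\qquad I_{\max}^{n^{-8}/12,T}(\dot R;A)_\rho\ge2\log n-3.
$$

The proof is in Appendix A. Setting $\varepsilon=2n^{-9}$ shows that any radius $O(\varepsilon)$ requires an additive term of at least $\frac29\log\frac1\varepsilon-O(1)$. Taking $\delta=\varepsilon$ shows that $\log\frac1\delta$ is the optimal order for a term depending only on $\delta$ in the max-information bound (8).

## IV. Operational examples

### A. Quantum state merging and privacy amplification

For a pure state $\rho_{ABR}$, let $E$ and $C$ be the entanglement cost and the classical communication cost of state merging at purified distance $\varepsilon$, as defined in [1]. For a classical-quantum state $\rho_{XR}$, let $\ell$ be the number of secret bits extractable at purified distance $\varepsilon$.

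For $0<\delta<\varepsilon<1$, [1, Thms. 5 and 6] compare $E$, $C$ and $-\ell$ with $-H_{\min}(A|\dot R)$, $I_{\max}(\dot R;A)$ and $-H_{\min}(X|\dot R)$, respectively. Each is at least the corresponding measure at radius $\varepsilon$, and at most that measure at radius $\varepsilon-\delta$ plus $\log\delta^{-4}$. Combining these bounds with (4) gives the following.

**Corollary 1.** *For $0<\delta<\varepsilon<1$, put $\gamma=\big(1-\sqrt{1-(\varepsilon-\delta)^2}\big)^{1/2}\ge(\varepsilon-\delta)/\sqrt2$. Then*

$$
E\le-H_{\min}^{\gamma,P}(A|R)_\rho+\log\frac4{\delta^4},\qquad C\le I_{\max}^{\gamma,P}(R;A)_\rho+\log\frac5{\delta^4},\qquad\ell\ge H_{\min}^{\gamma,P}(X|R)_\rho-\log\frac4{\delta^4}.
$$

Using (1) here would give a radius below $\varepsilon/2$. No radius above $(1-\sqrt{1-\varepsilon^2})^{1/2}$ is possible with a state-independent additive term. This follows from the converse bounds just quoted, applied to the classical examples of Theorem 1 and their purifications.

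### B. Error exponent of partial smoothing

Let $e(\rho,h)$ be the least purified distance from $\rho$ to a sub-normalized $\tilde\rho\le2^{-h}1_A\otimes\rho_R$. Define $\dot e(\rho,h)$ by also requiring $\tilde\rho_R\le\rho_R$. Write $\widetilde H_\alpha(A|R)_\rho=-\widetilde D_\alpha(\rho_{AR}\|1_A\otimes\rho_R)$, where $\widetilde D_\alpha$ is the sandwiched Rényi divergence.

If $q\le\widetilde H_\infty(A|R)_\rho$, then $\dot e(\rho^{\otimes n},nq)=0$. For the remaining rates, the exponent was given in [4, Table I] in the low-entanglement-cost regime only. The constant additive term in (4) removes that restriction.

**Corollary 2.** *For every $\rho_{AR}\in\mathcal S_\circ(AR)$ and $q>\widetilde H_\infty(A|R)_\rho$,*

$$
\lim_{n\to\infty}-\frac1n\log\dot e(\rho^{\otimes n},nq)=\frac12\sup_{\alpha\ge1}\,(\alpha-1)\big(\widetilde H_\alpha(A|R)_\rho-q\big).
$$

*Proof.* Li, Yao and Hayashi [10] proved this formula with $e$ in place of $\dot e$. By (4),

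$$
e(\rho,h)\le\dot e(\rho,h)\le\sqrt2\,e(\rho,h+2).
$$

For $q'>q$ and large $n$, we have $e(\rho^{\otimes n},nq+2)\le e(\rho^{\otimes n},nq')$. The claimed exponent is finite and convex in $q$ on the stated open interval, and hence continuous. Letting $q'\downarrow q$ completes the proof. ∎

## V. Outlook

Theorems 1 and 2 settle the worst-case radius for both measures in both metrics. They do not determine the loss for an individual state.

Two questions about the additive term in trace distance remain. Theorem 3 lets $\varepsilon$ tend to zero, so it does not decide whether a finite additive term is possible at radius exactly $\theta(\varepsilon)$ for fixed $\varepsilon$. We also have not proved an analogue of Theorem 3 for the conditional min-entropy.

## Appendix A: Proof of Theorem 3

Put $\xi=1/n$ and $m=n^4$. Let $A$ have the orthonormal basis $a_0,a_1,c,b_1,\dots,b_m$, and let $R=R_0J$ with $R_0=\mathbb C^3$ and $J=\mathbb C^m$. For $1\le i\le m$ define

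$$
v_i=\sqrt{1-\xi^2}\,b_i+\xi c,\qquad v_i'=\sqrt{1-\xi^2}\,c-\xi b_i,
$$

$$
\psi_0=\alpha|a_0,0\rangle+\xi|a_1,1\rangle,\qquad\psi_i=\xi^3|v_i,1\rangle+\xi^5|v_i',2\rangle,
$$

where $\alpha=(1-\xi^2-\xi^6-\xi^{10})^{1/2}>0.8$. Each state $\rho^{(i)}=\psi_0\psi_0^\dagger+\psi_i\psi_i^\dagger$ has the marginal $\mu=\operatorname{diag}(\alpha^2,\xi^2+\xi^6,\xi^{10})$ on $R_0$. Set

$$
\rho=\frac1m\sum_i\rho^{(i)}\otimes|i\rangle\langle i|_J.
$$

*Global smoothing.* For $i\ge1$, replace $\psi_i$ by $\tilde\psi_i=\xi^3|v_i,1\rangle+\xi^5|c,2\rangle$, which has the same norm. The resulting trace distance is at most $\|\psi_i\|\,\|\psi_i-\tilde\psi_i\|\le2\xi^9$.

Let $\sigma_0$ be diagonal, with entry $1$ on $a_0,a_1,c$ and entry $1/m$ on each $b_i$. The expectation of $(\sigma_0\otimes\mu)^{-1}$ is at most $2$ in each of $\psi_0$ and $\tilde\psi_i$. The new state is therefore at most $4\sigma_0\otimes\rho_R$. Since $\operatorname{tr}(4\sigma_0)=16$, the first claim follows.

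*Partial smoothing.* Put $\tau=\xi^8/12$. Let $\hat\rho\le\sigma_A\otimes\rho_R$ be a state with $\hat\rho_R=\rho_R$ and $T(\rho,\hat\rho)\le\tau$, and write $\lambda=\operatorname{tr}\sigma_A$.

Measure $J$, swap $b_i$ with $b_1$ on outcome $i$, and discard $J$. This channel maps $\rho$ to $\rho^{(1)}$, and maps $\hat\rho$ to a state $\nu$ with

$$
\nu_{R_0}=\mu,\qquad T(\rho^{(1)},\nu)\le\tau,\qquad\langle b_1,2|\nu|b_1,2\rangle\le\lambda\xi^{10}/m=\lambda\xi^{14}.
$$

Write $b,v,v'$ for $b_1,v_1,v_1'$, and $[\phi,\chi]=\langle\phi|\nu|\chi\rangle$, abbreviating $|y,r\rangle$ by $yr$. Between unit vectors, the matrix elements of $\nu$ and $\rho^{(1)}$ differ by at most $\tau$. We bound $|[v1,v2]|$ from above and from below.

Let $y$ range over an orthonormal basis of $A$ containing $a_0,a_1,v,v'$. Set $g_y=|y,1\rangle$ and $h_y=|y,2\rangle$, with the two exceptions

$$
g_{a_1}=|a_1,1\rangle-\frac\xi\alpha|a_0,0\rangle,\qquad h_{v'}=|v',2\rangle-\xi^2|v,1\rangle.
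$$

The vectors $g_y$ with $y\ne v$ are orthogonal, have squared norm at most $2$, and lie in $\ker\rho^{(1)}$. Since $\nu$ has weight at most $\tau$ on this kernel, $\sum_{y\ne v}[g_y,g_y]\le2\tau$. The marginal condition gives

$$
\sum_y[h_y,h_y]=\xi^{10}-2\xi^2\operatorname{Re}[v1,v'2]+\xi^4[v1,v1]\le3\xi^2\tau,
$$

because the corresponding entries of $\rho^{(1)}$ are $\xi^8$ and $\xi^6$.

The marginal condition also gives $\sum_y[y1,y2]=0$, so

$$
-[v1,v2]=\sum_{y\ne v}[g_y,h_y]+\frac\xi\alpha[a_00,a_12]+\xi^2[v'1,v1].
$$

The last two entries vanish for $\rho^{(1)}$. By Cauchy–Schwarz,

$$
|[v1,v2]|\le\sqrt6\,\xi\tau+\frac\xi\alpha\tau+\xi^2\tau\le5\xi\tau.
$$

On the other hand, $\sqrt{1-\xi^2}\,v=b+\xi v'$ and $[v1,v1]\le2\xi^6$. Hence

$$
|[v1,v2]|\ge\xi\,|[v1,v'2]|-|[v1,b2]|\ge\xi(\xi^8-\tau)-\sqrt{2\lambda}\,\xi^{10}.
$$

Together the two bounds give $\sqrt{2\lambda}\,\xi^{10}\ge\xi^9-6\xi\tau=\xi^9/2$. Thus $\lambda\ge n^2/8$. ∎
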